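# EULER–LAGRANGE CONDITIONS AT A PRESCRIBED SCALE FOR NONCONVEX DIFFERENTIAL INCLUSIONS: CONVEX ENDPOINT SETS AND CALM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bolza problem for a nonconvex differential inclusion with Lipschitzian cost and endpoint functions. The refined Euler–Lagrange inclusion for this problem is formulated through limiting normals and subgradients. We replace them by smaller objects, computed from blow-ups of the data along a prescribed sequence $r_j\downarrow0$. The resulting inclusion holds at every $W^{1,1}$-local minimum, together with the Weierstrass condition and without relaxation, if the geometric endpoint set is convex or the problem is calm. In the first case Lipschitzian equality and inequality constraints are allowed, and the transversality inclusion is convexified. The velocity mapping is assumed measurable, closed-valued, lower semicontinuous, and Lipschitzian at the chosen scale. For a Lipschitzian velocity mapping and an arbitrary closed endpoint set, either the new conditions hold in normal form at every scale or the known ones hold in abnormal form. Examples show that the improvement is strict and that this alternative cannot be avoided.

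**Key words.** differential inclusions, Euler–Lagrange conditions, tangent sets, nonconvex normal cones, continuous selections

**Mathematics Subject Classification.** 49K21, 49J52, 49J53

## 1. Introduction

The subject of this paper is the following problem (P): minimize

$$J[x]:=\varphi_0(x^{ab})+\int_a^b f(x(t),\dot x(t),t)\,dt,\qquad x^{ab}:=(x(a),x(b)),\tag{1.1}$$

over arcs (absolutely continuous functions) $x:[a,b]\to\mathbf R^n$ satisfying

$$\dot x(t)\in F(x(t),t)\quad\text{a.e. }t\in[a,b],\tag{1.2}$$

$$x^{ab}\in\Omega\subset\mathbf R^{2n},\tag{1.3}$$

$$\varphi_i(x^{ab})\le0\ \ (i=1,\dots,q),\qquad \varphi_i(x^{ab})=0\ \ (i=q+1,\dots,m).\tag{1.4}$$

Neither $F(x,t)$ nor $f(x,\cdot,t)$ is assumed convex.

Mordukhovich [14, Theorem 6.1] treated (P) for bounded Lipschitzian $F$, with some regularity of the data in $t$. He proved that an intermediate *relaxed* local minimum $\bar x$ admits numbers $\lambda_0,\dots,\lambda_m$ and an arc $p$, not all zero, such that

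$$\dot p(t)\in\operatorname{co}\{u\mid (u,p(t))\in\lambda_0\partial f(\bar x(t),\dot{\bar x}(t),t)+N((\bar x(t),\dot{\bar x}(t));\operatorname{gph}F(\cdot,t))\}\quad\text{a.e.},\tag{1.5}$$

$$(p(a),-p(b))\in\partial\Big(\sum_{i=0}^m\lambda_i\varphi_i\Big)(\bar x^{ab})+N(\bar x^{ab};\Omega),\tag{1.6}$$

$$\lambda_i\ge0\ \ (i=0,\dots,q),\qquad\lambda_i\varphi_i(\bar x^{ab})=0\ \ (i=1,\dots,q).\tag{1.7}$$

Here $N$ and $\partial$ are the limiting normal cone and subdifferential. Ioffe [10] and Vinter and Zheng [23] dispensed with relaxation, admitted measurable dependence on $t$, and added the Weierstrass condition: for a.e. $t$,

$$\langle p(t),v-\dot{\bar x}(t)\rangle\le\lambda_0\,[f(\bar x(t),v,t)-f(\bar x(t),\dot{\bar x}(t),t)]\quad\forall v\in F(\bar x(t),t).\tag{1.8}$$

Clarke [5] and Ioffe [11, 12] then weakened the Lipschitz requirement to pseudo-Lipschitzian ones. Hamiltonian counterparts are studied in [5, 12, 22].

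All these Euler–Lagrange theorems keep the limiting constructions in (1.5), and this has a price. The cone $N$ records every feature of the graph near the reference point, however small that feature is compared with its distance from the point. For a Lipschitzian differential equation whose right side is differentiable along $\bar x$, (1.5) need not reduce to the classical adjoint equation. It may even hold for every feasible arc (Example 6.4).

Smaller constructions are known. Treiman's linear normal cone [19] retains only those proximal normals whose touching balls are not small compared with the distance to the base point. Convex-valued constructions of a similar kind, such as that of Michel and Penot [13], enter the multiplier rule of Ioffe [9] and the work of Treiman [18] and Sussmann [17] on optimal control. Small constructions are not robust, so the usual perturbation arguments do not apply to them. Equality constraints cause difficulties for the nonconvex ones already in finite dimensions [20]. Another line of work [1, 7, 15] linearizes (1.2) by convex cones of tangents, which may be very small for a general Lipschitzian graph. We know of no published version of (1.5) with small nonconvex normals for arbitrary Lipschitzian data.

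Call any sequence $\rho=(r_j)$, $r_j\downarrow0$, a *scale*. Magnify a set $S$ about its point $z$ by the factors $1/r_j$, and let $N_\rho(z;S)$ consist of the limits of normals to the limit sets at points tending to the origin. The subdifferential $\partial_\rho$ is defined likewise (Definition 4.1). One always has $N_\rho\subset N$ and $\partial_\rho\subset\partial$, and both objects are given by the derivative at a point of differentiability. We study the inclusion

$$\dot p(t)\in\operatorname{co}\{u\mid (u,p(t))\in\lambda_0\partial_\rho f(\bar x(t),\dot{\bar x}(t),t)+N_\rho((\bar x(t),\dot{\bar x}(t));\operatorname{gph}F(\cdot,t))\}\quad\text{a.e.}\tag{1.9}$$

Let $\bar x$ be an intermediate local minimum, not necessarily relaxed, and assume hypotheses (H1)–(H4) of Section 2. For measurable, integrably Lipschitzian $F$ with nonempty closed values, the hypotheses on $F$ hold at every scale. Our results are as follows.

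1. If $\Omega$ is convex, there are nontrivial multipliers satisfying (1.7)–(1.9) and

$$(p(a),-p(b))\in\operatorname{co}\partial_\rho\Big(\sum_{i=0}^m\lambda_i\varphi_i\Big)(\bar x^{ab})+N(\bar x^{ab};\Omega)\tag{1.10}$$

(Theorem 6.1). No constraint qualification is needed. Inclusion (1.10) implies (1.6) when the $\varphi_i$ are differentiable at $\bar x^{ab}$. In general the two are not comparable.

2. If (P) is calm at $\bar x$, then for any closed $\Omega$ we obtain (1.7)–(1.9) with $\lambda_0=1$ and

$$(p(a),-p(b))\in\partial_\rho\Big(\sum_{i=0}^m\lambda_i\varphi_i\Big)(\bar x^{ab})+N_\rho(\bar x^{ab};\Omega),\tag{1.11}$$

which always implies (1.6) (Theorem 6.2).

3. If $F$ is Lipschitzian and $\Omega$ is any closed set, then either the conclusions in item 2 hold at every scale, or (1.5)–(1.8) hold nontrivially with $\lambda_0=0$ (Theorem 7.1). This contains [14, Theorem 6.1]. The second possibility cannot be omitted (Example 7.2).

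The multipliers may depend on $\rho$, so each admissible scale gives a separate test of optimality. Example 6.3 shows that both the choice of scale and the nonconvexity of $\partial_\rho$ matter.

Let us describe the method. As in the metric approximations used in [14], we penalize the distance to the constraints, but we do so after magnification. We then make a fixed number of gradient steps for the penalty, continuously with respect to a parameter that shifts the endpoint constraints. If the penalty became small for all parameters, a fixed point argument would give exact trajectories contradicting optimality. Hence some step has a small gradient, and that step supplies the multipliers. The combination of continuous selections [3, 8] with a fixed point theorem is an established tool for nonconvex inclusions; see [17, 21, 25]. The smoothing of endpoint functions follows Warga [24].

Section 2 contains the hypotheses, and Section 3 turns approximate trajectories into exact ones. Section 4 develops $N_\rho$ and $\partial_\rho$. Multipliers are constructed in Section 5 and applied to (P) in Sections 6 and 7.

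We write $B$ for the closed unit ball, $A^*$ for the adjoint of $A$, $\Pi(z,S)$ for the set of points of $S$ nearest to $z$, and $s^+:=\max\{s,0\}$. The norm of $L^p$ is $\|\cdot\|_p$, and $\|x\|:=|x(a)|+\|\dot x\|_1$ for arcs. Subdifferentials of $f$ refer to $(x,v)$. Standard facts on measurable multifunctions [16, Chapter 14] are used without comment.

## 2. Intermediate Local Minimum and Calmness

A *trajectory* is an arc satisfying (1.2). It is *feasible* if it also satisfies (1.3) and (1.4). We measure the violation of these constraints by

$$\nu(z):=\operatorname{dist}(z,\Omega)+\sum_{i=1}^q\varphi_i(z)^++\sum_{i=q+1}^m|\varphi_i(z)|.$$

**2.1. DEFINITION.** A feasible trajectory $\bar x$ is an *intermediate local minimum* (i.l.m.) if $J[x]\ge J[\bar x]$ for all feasible trajectories with $\|x-\bar x\|$ small enough. Problem (P) is *calm* at $\bar x$ if, for some $K\ge0$, one has $J[x]+K\nu(x^{ab})\ge J[\bar x]$ for all trajectories with $\|x-\bar x\|$ small enough.

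The first notion is the i.l.m. of rank one from [14]; for bounded $F$ the rank is immaterial. Every intermediate relaxed local minimum in the setting of [14] is an i.l.m., since the relaxed cost does not exceed $J$ and agrees with it at $\bar x$. The second notion is a local, exact penalty form of Clarke's calmness [4].

Fix a trajectory $\bar x$, a scale $\rho=(r_j)$, a number $\varepsilon>0$, and an integrable function $k\ge1$. Put $U(t):=\{x\mid|x-\bar x(t)|<\varepsilon\}$. We use the following hypotheses.

**(H1)** For a.e. $t$, the mapping $F(\cdot,t)$ has nonempty closed values and is lower semicontinuous on $U(t)$. For each $v$, the function $\operatorname{dist}(v,F(x,t))$ is Borel$\,\otimes\,$Lebesgue measurable in $(x,t)$, $x\in U(t)$.

**(H2)** For every $M>0$ there are functions $\omega_j\ge0$ with $\|\omega_j\|_1\to0$ such that, for all large $j$ and a.e. $t$,

$$\operatorname{dist}(v,F(x',t))\le k(t)|x-x'|+r_j\omega_j(t)$$

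whenever $x,x'\in\bar x(t)+Mr_jB$, $v\in F(x,t)$, and $|v-\dot{\bar x}(t)|\le Mk(t)r_j$.

**(H3)** The function $f$ is Borel$\,\otimes\,$Lebesgue measurable and is integrable along $(\bar x,\dot{\bar x})$. There is $l_f\ge0$ such that, for a.e. $t$,

$$|f(x,v,t)-f(x',v',t)|\le k(t)|x-x'|+l_f|v-v'|$$

on an open set containing the graph of $F(\cdot,t)$ over $U(t)$.

**(H4)** The functions $\varphi_i$ are Lipschitzian near $\bar x^{ab}$, and $\Omega$ is closed.

2.2. *Remarks.* (i) Suppose that $F$ has nonempty closed values, is measurable in $t$, and satisfies

$$F(x,t)\subset F(x',t)+k(t)|x-x'|B\quad\forall x,x'\in U(t).\tag{2.1}$$

Then (H1) and (H2) hold at every scale. This covers the setting of [14], where $f$ is taken Lipschitzian near the graph of $F$.

(ii) Let $\operatorname{gph}F(\cdot,t)$ be closed and measurable in $t$. Let $W(t)$ be the open ball about $\dot{\bar x}(t)$ of measurable radius $R(t)\in(0,\infty]$. The pseudo-Lipschitz and tempered growth conditions of [5] give

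$$\emptyset\ne F(x,t)\cap W(t)\subset F(x',t)+k(t)|x-x'|B\quad\forall x,x'\in U(t).$$

Then $F_R:=\operatorname{cl}(F\cap W)$ is lower semicontinuous. It is jointly measurable because, with $R_i:=\min\{i,(1-1/i)R\}$ for $i\ge2$,

$$\operatorname{dist}(v,F_R(x,t))=\inf_i\sup_{l\in\mathbf N}\inf\{|v-v'|+l|x-x'|\mid v'\in F(x',t),\ |v'-\dot{\bar x}(t)|\le R_i(t)\}.$$

It satisfies (H2) at every scale, with $\omega_j=4Mk$ where $R\le3Mkr_j$ and $\omega_j=0$ elsewhere. Near $(\bar x(t),\dot{\bar x}(t))$ its graph is that of $F$. Thus Theorems 6.1 and 6.2, applied to $F_R$, cover local minima of radius $R$, with (1.8) restricted to $v\in W(t)$.

## 3. Rescaled Approximations

Assume (H1) and (H2). Replace $F$ by $[F(\bar x(t)+x,t)-\dot{\bar x}(t)]/k(t)$ and take $\int_a^tk$ as the new time. This change of time and its inverse are absolutely continuous. Trajectories correspond to trajectories, and $\|x-\bar x\|$, (H1), and (H2) are preserved. Denoting the new interval again by $[a,b]$, we may suppose that

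$$\bar x=0,\qquad k=1,\qquad0\in F(0,t).\tag{3.1}$$

Put $F_j(y,t):=F(r_jy,t)/r_j$ for $|y|<\varepsilon/r_j$, and let $S_j(t)$ be the closure of the graph of $F_j(\cdot,t)$. The multifunction $S_j$ is measurable, and $0\in S_j(t)$. Applying (H2) with $M+1$, we obtain for each $M$ and all large $j$

$$\operatorname{dist}(v,F_j(y',t))\le|y-y'|+\omega_j(t)\quad\text{if }(y,v)\in S_j(t),\ \ |y|,|y'|,|v|\le M.\tag{3.2}$$

A subset of $L^1$ is *decomposable* if, together with $w$ and $w'$, it contains $1_Iw+(1-1_I)w'$ for every measurable $I$. By [3, Theorem 3], a lower semicontinuous multifunction from a separable metric space to the nonempty closed decomposable subsets of $L^1$ has a continuous selection. We need the following known consequence.

**3.1. LEMMA.** *Let $X$ be a separable metric space. Let $\Lambda(s,t)\subset\mathbf R^d$ be nonempty, closed, measurable in $t$, and lower semicontinuous in $s\in X$ for a.e. $t$. Let $s\mapsto\psi_s$ and $s\mapsto\beta_s$ be continuous into $L^1$, with $\operatorname{dist}(\psi_s(t),\Lambda(s,t))<\beta_s(t)$ a.e. for each $s$. Then there is a continuous mapping $s\mapsto w_s\in L^1$ with $w_s(t)\in\Lambda(s,t)$ and $|w_s(t)-\psi_s(t)|\le\beta_s(t)$ a.e.*

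*Proof.* The set $H(s)$ of measurable selections $w$ of $\Lambda(s,\cdot)$ with $|w-\psi_s|<\beta_s$ a.e. is nonempty and decomposable. Let $w\in H(s)$ and $s_i\to s$. Along a subsequence, $\psi_{s_i}$ and $\beta_{s_i}$ converge a.e. Measurable selections $w_i(t)\in\Pi(w(t),\Lambda(s_i,t))$ converge to $w(t)$ a.e.

On the set where $|w_i-\psi_{s_i}|\ge\beta_{s_i}$, replace $w_i$ by an arbitrary element of $H(s_i)$. The new functions belong to $H(s_i)$, still converge to $w$ a.e., and are uniformly integrable. Hence they converge in $L^1$. So $H$ and its closure are lower semicontinuous, and the cited theorem applies to the closure. $\square$

Fix bounded measurable selections $w_1,\dots,w_\ell$ of $F(0,\cdot)$. In the Hilbert space $\mathbf R^n\times L^2\times\mathbf R^\ell$, let $Q$ be the cone of those $\xi=(y_0,v,\alpha)$ for which all $\alpha_l\ge0$. For any $\xi$ in this space put

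$$y_\xi(t):=y_0+\int_a^t\Big(v+\sum_l\alpha_lw_l\Big),\qquad z_\xi:=(y_\xi,v).$$

**3.2. DEFINITION.** Let $P$ be a nonempty compact convex set in a Euclidean space. An *$M$-family of level $j$* is a continuous mapping $P\ni c\mapsto(\xi_c,\pi_c)\in Q\times L^2$ such that $\pi_c(t)\in S_j(t)$ a.e. and $|\alpha_c|,\|z_c\|_\infty,\|\pi_c\|_\infty\le M$. Here $z_c=(y_c,v_c):=z_{\xi_c}$.

**3.3. THEOREM.** *Assume (H1), (H2), and (3.1). Put $\Gamma:=(2\sqrt{b-a}+1)\exp(b-a)$ and fix $M,\delta,\varepsilon_0>0$. Let $Y$ be the closed ball of radius $\Gamma\delta$ in $C([a,b];\mathbf R^n)$. Then the following holds for all large $j$. Given an $M$-family of level $j$ with $\|z_c-\pi_c\|_2\le\delta$ on $P$, and a continuous mapping $\chi:P\times Y\to P$, there is $(c,e)\in P\times Y$ such that $\chi(c,e)=c$ and $x:=r_j(y_c+e)$ is a trajectory with $\|x\|<\varepsilon_0$.*

*Proof.* The symbols $o$ and $O$ refer to $j\to\infty$ and are uniform over the families and over $c$. Take $\omega_j$ from (3.2) with $M_1:=M+\Gamma\delta$ in place of $M$, and put

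$$\mu_j(t):=\max_l\sup\{\operatorname{dist}(w_l(t),F(x,t))\mid|x|\le M_1r_j\}.$$

This function is measurable by the projection theorem. It tends to zero a.e. by lower semicontinuity. By (3.2) with $(y,v)=0$, it does not exceed $\max_l\|w_l\|_\infty+r_j(M_1+\omega_j)$. Hence $\|\mu_j\|_1\to0$.

Let $j$ be so large that $r_j\ell M\le1$. For $\tau>0$ and $\alpha\ge0$ with $|\alpha|\le M$, let $I_l(\alpha)$ be the set of $t\in[a,b]$ for which the fractional part of $(t-a)/\tau$ lies in

$$\Big[r_j\sum_{i<l}\alpha_i,\ r_j\sum_{i\le l}\alpha_i\Big).$$

These sets are disjoint, and their indicators are continuous in measure with respect to $\alpha$. For every $g\in L^1$,

$$\sup_{t,\alpha,l}\Big|\int_a^t(1_{I_l(\alpha)}-r_j\alpha_l)\,g\Big|\to0\quad\text{as }\tau\to0.$$

Indeed, this is clear for step functions, and they are dense. Choose $\tau$ so that the supremum is at most $r_j^2$ for $g=1,\mu_j,w_1,\dots,w_\ell$. Then $I_c:=\bigcup_lI_l(\alpha_c)$ has measure $O(r_j)$, and $\int_{I_c}\mu_j=o(r_j)$.

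Write $\pi_c=(\pi_c^x,\pi_c^v)$. Let $\psi_c:=w_l/r_j$ on $I_l(\alpha_c)$ and $\psi_c:=\pi_c^v$ outside $I_c$. Since

$$\psi_c-\dot y_c=(\pi_c^v-v_c)-1_{I_c}\pi_c^v+r_j^{-1}\sum_l(1_{I_l(\alpha_c)}-r_j\alpha_{c,l})w_l,$$

we have

$$\Big|\int_a^t(\psi_c-\dot y_c)\Big|\le\delta\sqrt{b-a}+o(1)\quad\forall t.\tag{3.3}$$

Put $\Delta:=(2\sqrt{b-a}+1)\delta$ and $Y_0:=\{e\in Y\mid|e(t)|\le\Delta\exp(t-a)\ \forall t\}$. For $(c,e)\in P\times Y_0$ define

$$\beta_{c,e}:=|y_c+e-\pi_c^x|+\omega_j+r_j^{-1}1_{I_c}\mu_j+r_j.$$

Then $\operatorname{dist}(\psi_c(t),F_j(y_c(t)+e(t),t))<\beta_{c,e}(t)$ a.e. This follows from (3.2) outside $I_c$ and from the definition of $\mu_j$ on $I_c$. Lemma 3.1 gives selections $w_{c,e}(t)\in F_j(y_c(t)+e(t),t)$, continuous in $(c,e)$ as elements of $L^1$, with $|w_{c,e}-\psi_c|\le\beta_{c,e}$.

Set $D(c,e)(t):=\int_a^t(w_{c,e}-\dot y_c)$. By (3.3), for large $j$,

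$$|D(c,e)(t)|\le\int_a^t|e|+2\delta\sqrt{b-a}+o(1)\le\Delta\exp(t-a).$$

So $(\chi,D)$ maps the closed convex set $P\times Y_0$ continuously into itself. For fixed $j$ the derivatives of all $D(c,e)$ have a common integrable bound, and hence the range is relatively compact. Schauder's theorem gives a fixed point $(c,e)$. The arc $y:=y_c+e$ satisfies $\dot y=w_{c,e}\in F_j(y,t)$ a.e., and

$$\|y\|\le M+\|\psi_c\|_1+\|\beta_{c,e}\|_1=O(1).$$

Thus $r_jy$ is a trajectory of norm $O(r_j)$. $\square$

## 4. Tools of Variational Analysis

A *proximal normal* to a closed set $T$ at $w$ is a nonnegative multiple of a vector $z-w$ with $w\in\Pi(z,T)$. The cone $N(w;T)$ consists of the limits of proximal normals at points tending to $w$; a nonclosed set is replaced by its closure. Further, $\zeta\in\partial g(w)$ means that $(\zeta,-1)\in N((w,g(w));\operatorname{epi}g)$.

We recall some facts from [16, Chapters 6 and 8–10]. Let $T$ be closed and let all functions be locally Lipschitzian. The mappings $N(\cdot;T)$ and $\partial g$ have closed graphs. The set $\partial g(w)$ is nonempty, is bounded by the Lipschitz constant, and contains $\nabla g(w)$ when the latter exists. Moreover,

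$$\partial(g_1+g_2)(w)\subset\partial g_1(w)+\partial g_2(w),\tag{4.1}$$

$$\partial(\vartheta\circ G)(w)\subset\bigcup\{\partial\langle\lambda,G\rangle(w)\mid\lambda\in\partial\vartheta(G(w))\},\tag{4.2}$$

$$\partial\operatorname{dist}(\cdot,T)(w)=\begin{cases}N(w;T)\cap B,&w\in T,\\ (w-\Pi(w,T))/\operatorname{dist}(w,T),&w\notin T.\end{cases}\tag{4.3}$$

For $\mathcal E(T,g):=\{(w,\mu)\mid w\in T,\ \mu\ge g(w)\}$ one has

$$(\zeta,-\lambda)\in N((w,\mu);\mathcal E(T,g))\ \Longrightarrow\ \lambda\ge0,\quad\zeta\in\lambda\partial g(w)+N(w;T).\tag{4.4}$$

Finally, if $T$ is the graph of a multifunction with Lipschitz constant $k$ near $x$, then

$$|u|\le k|p|\quad\forall(u,p)\in N((x,v);T).\tag{4.5}$$

The next definition adapts Treiman's idea [19] to a given scale. Sets converge in the sense of Painlevé–Kuratowski, that is, their distance functions converge locally uniformly.

**4.1. DEFINITION.** A closed set $T$ is *$\rho$-tangent* to $S$ at $z\in S$ if $(S-z)/r_j\to T$ along a subsequence. If $\Phi$ is Lipschitzian near $z$, a mapping $G$ is *$\rho$-tangent* to $\Phi$ at $z$ if $[\Phi(z+r_j\,\cdot)-\Phi(z)]/r_j\to G$ locally uniformly along a subsequence. We put

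$$N_\rho(z;S):=\{\lim\zeta_i\mid\zeta_i\in N(w_i;T_i),\ w_i\in T_i,\ w_i\to0,\ T_i\ \rho\text{-tangent to }S\text{ at }z\},$$

$$\partial_\rho\varphi(z):=\{\lim\zeta_i\mid\zeta_i\in\partial g_i(w_i),\ w_i\to0,\ g_i\ \rho\text{-tangent to }\varphi\text{ at }z\}.$$

By the Arzelà–Ascoli theorem, every subsequence of $\rho$ has a further subsequence along which these tangent objects exist. Passing to a subsequence of $\rho$ can only decrease $N_\rho$ and $\partial_\rho$.

**4.2. PROPOSITION.** *Let $z\in S$ and let $\varphi$ be Lipschitzian near $z$.*

(i) *$N_\rho(z;S)\subset N(z;S)$ and $\partial_\rho\varphi(z)\subset\partial\varphi(z)$.*

(ii) *If the $\rho$-tangent set $T$ is unique, then $N_\rho(z;S)=N(0;T)$. If the $\rho$-tangent function $g$ is unique, then $\partial_\rho\varphi(z)=\partial g(0)$.*

(iii) *For a linear isomorphism $A$ one has $N_\rho(Az;AS)=(A^*)^{-1}N_\rho(z;S)$.*

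*Proof.* Let $\zeta$ be a proximal normal to a $\rho$-tangent set $T$ at $w$. For some $s>0$ we have $\Pi(w+s\zeta,T)=\{w\}$. Points $w_j$ of $(\operatorname{cl}S-z)/r_j$ nearest to $w+s\zeta$ then tend to $w$ along the subsequence defining $T$. The vectors $(w+s\zeta-w_j)/s$ tend to $\zeta$ and are proximal normals to $\operatorname{cl}S$ at $z+r_jw_j\to z$. So $\zeta\in N(z;S)$. Since this cone is closed, the first inclusion in (i) follows, and the second is obtained by applying it to epigraphs. Assertion (ii) follows from the closedness of the graphs of $N(\cdot;T)$ and $\partial g$, and (iii) from the same rule for $N$. $\square$

In particular, $N_\rho=N$ for convex sets. For the graph of a mapping at a point of differentiability, $N_\rho$ is the orthogonal complement of the graph of the derivative.

**4.3. PROPOSITION.** *Let $z\in S$, let $\varphi,\varphi',\Phi$ be Lipschitzian near $z$, and let $\vartheta$ be finite and convex. Then:*

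(i) $\partial_\rho(\varphi+\varphi')(z)\subset\partial_\rho\varphi(z)+\partial_\rho\varphi'(z)$;

(ii) $\partial_\rho(\vartheta\circ\Phi)(z)\subset\bigcup\{\partial_\rho\langle\lambda,\Phi\rangle(z)\mid\lambda\in\partial\vartheta(\Phi(z))\}$;

(iii) $\partial_\rho\operatorname{dist}(\cdot,S)(z)\subset N_\rho(z;S)$;

(iv) *if $(\zeta,-\lambda)\in N_\rho((z,\varphi(z));\mathcal E(S,\varphi))$, then $\lambda\ge0$ and $\zeta\in\lambda\partial_\rho\varphi(z)+N_\rho(z;S)$.*

*Proof.* By refining subsequences, we see that the tangent objects on the left have, respectively, the forms

$$g+g',\qquad\hat\vartheta\circ G,\qquad\operatorname{dist}(\cdot,T),\qquad\mathcal E(T,g).$$

Here $g,g',G,T$ are $\rho$-tangent to $\varphi,\varphi',\Phi,S$, and $\hat\vartheta$ is the directional derivative of $\vartheta$ at $\Phi(z)$. Apply (4.1)–(4.4) at the points $w_i\to0$ of Definition 4.1. All subgradients involved are uniformly bounded, so we may pass to convergent subsequences. This gives (i) and (iv).

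For (ii), the subgradients $\lambda_i$ of $\hat\vartheta$ lie in the compact set $\partial\vartheta(\Phi(z))$. If $\lambda_i\to\lambda$, then (4.1) gives $\partial\langle\lambda_i,G_i\rangle(w_i)\subset\partial\langle\lambda,G_i\rangle(w_i)+o(1)B$. For (iii), note that $0\in T_i$, so the points of $\Pi(w_i,T_i)$ have norm at most $2|w_i|$. $\square$

We also record a standard closure property.

**4.4. LEMMA.** *Let $u_i\to u$ weakly in $L^1$. Suppose that, for a.e. $t$, $u_i(t)\in\operatorname{co}V_i(t)$ and $\bigcup_iV_i(t)$ is bounded. Then $u(t)\in\operatorname{co}V(t)$ a.e., where $V(t)$ is the set of cluster points of sequences taken from the $V_i(t)$.*

*Proof.* By Mazur's theorem, suitable convex combinations of the tails of $(u_i)$ converge to $u$ a.e. The set $V(t)$ is compact, and for each $\sigma>0$ we have $V_i(t)\subset V(t)+\sigma B$ when $i$ is large. Hence $u(t)\in\operatorname{co}V(t)+\sigma B$ for all $\sigma>0$. $\square$

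## 5. Necessary Conditions for Rescaled Approximations

Let $\Psi:\mathbf R^{2n}\to\mathbf R^d$ be Lipschitzian near $\bar x^{ab}$, and let $C$ be a closed set containing $\Psi(\bar x^{ab})$. For $\varepsilon_0>0$ put

$$\mathcal A:=\{\Psi(x^{ab})-\gamma\mid\gamma\in C,\ x\text{ is a trajectory},\ \|x-\bar x\|<\varepsilon_0\}.$$

**5.1. DEFINITION.** The trajectory $\bar x$ is *extremal* for $(\Psi,C)$ if, for some $\varepsilon_0>0$, one of the following holds:

(a) $C$ is convex and $0\notin\operatorname{int}\mathcal A$;

(b) there are $\kappa\in(0,1]$ and a unit vector $\hat c$ with $\operatorname{dist}(s\hat c,\mathcal A)\ge\kappa s$ for all small $s>0$.

Both properties persist when $\varepsilon_0$ is decreased. So we may suppose that $\Psi$ has a global Lipschitz constant $L$. In the next theorem we assume (3.1) and, after a translation, $\Psi(0)=0$. All tangent objects are taken at the origin. Let $\mathcal D(\sigma)$ be the closure of the set of Jacobians $\nabla G(w)$, where $G$ is $\rho$-tangent to $\Psi$ and differentiable at $w\in\sigma B$. This set is compact.

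**5.2. THEOREM.** *Let (H1), (H2), and (3.1) hold, and let $\bar x=0$ be extremal for $(\Psi,C)$. Fix $\sigma>0$ and bounded measurable selections $w_1,\dots,w_\ell$ of $F(0,\cdot)$. Then there are an arc $p$, functions $u,\tilde p,\pi\in L^2$, a vector $\eta$, and a matrix $A\in\operatorname{co}\mathcal D(\sigma)$ such that:*

(i) *$\|\pi\|_2\le\sigma$, and for a.e. $t$ one has $(u(t),\tilde p(t))\in N(\pi(t);T_t)$ for some set $T_t\ni\pi(t)$ that is $\rho$-tangent to $\operatorname{gph}F(\cdot,t)$;*

(ii) *$\eta\in N(\gamma;C')$ for some $C'$ that is $\rho$-tangent to $C$ and some $\gamma\in C'\cap\sigma B$;*

(iii) *none of the numbers $\|\dot p-u\|_2$, $\|p-\tilde p\|_2$, $|(p(a),-p(b))-A^*\eta|$, $\int_a^b\langle p,w_l\rangle$ exceeds $\sigma$;*

(iv) $\tfrac12\le|\eta|^2+\|u\|_2^2+\|\tilde p\|_2^2\le2$.

*Proof. Step 1: a lower bound for the residual.* Fix $\theta\in(0,\frac12]$. In case (a) put $\kappa:=1$ and $P:=\theta B$. In case (b) put $P:=\{\theta\hat c\}$. Let

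$$\delta:=\frac{\kappa\theta}{2(2L\Gamma+L+1)},\qquad C_j:=C/r_j,\qquad\Psi_j:=\Psi(r_j\,\cdot)/r_j.$$

The ratio $\delta/\theta$ does not depend on $\theta$. Let $\tilde\Psi_j$ be the convolution of $\Psi_j$ with a fixed smooth probability density supported in $\delta B$. Then $|\tilde\Psi_j-\Psi_j|\le L\delta$ and $|\nabla\tilde\Psi_j|\le L$, and $\nabla\tilde\Psi_j$ has a Lipschitz constant independent of $j$.

Given an $M$-family of level $j$ on $P$, take $\gamma_c\in\Pi(\tilde\Psi_j(y_c^{ab})-c,\,C_j)$. This point is continuous in $c$, since either $C_j$ is convex or $P$ is a singleton. Define the *residual* $E_c\ge0$ by

$$\eta_c:=\tilde\Psi_j(y_c^{ab})-c-\gamma_c,\qquad E_c^2:=|\eta_c|^2+\|z_c-\pi_c\|_2^2.$$

We claim that, for each $M$ and all large $j$, every $M$-family of level $j$ satisfies

$$\max_{c\in P}E_c>\delta.\tag{5.1}$$

Suppose that $E_c\le\delta$ on $P$. With $Y$ from Theorem 3.3, put $Z(c,e):=\Psi_j((y_c+e)^{ab})-\gamma_c$. Then

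$$|Z(c,e)-c|\le2L\Gamma\delta+L\delta+\delta=\kappa\theta/2\quad\text{on }P\times Y.$$

In case (a), take any $c_0\in(\theta/2)B$ and apply Theorem 3.3 to $\chi(c,e):=c_0+c-Z(c,e)$, which takes values in $P$. We obtain $r_jc_0\in\mathcal A$. Thus $\mathcal A$ contains a ball about the origin, contrary to (a). In case (b), Theorem 3.3 with constant $\chi$ gives $\operatorname{dist}(r_j\theta\hat c,\mathcal A)\le\kappa r_j\theta/2$, contrary to (b). This proves (5.1).

*Step 2: one gradient step.* For fixed $c,\gamma,\pi$ consider

$$\mathcal R(\xi):=(\tilde\Psi_j(y_\xi^{ab})-c-\gamma,\ z_\xi-\pi)\in\mathbf R^d\times L^2.$$

This mapping and its derivative have Lipschitz constants $L_1$ and $L_2$ independent of $j,c,\gamma,\pi$. Write $\mathcal R(\xi)=(\eta,\zeta^x,\zeta^v)$ and put

$$(g_a,g_b):=\nabla\tilde\Psi_j(y_\xi^{ab})^*\eta,\qquad p(t):=-g_b-\int_t^b\zeta^x.\tag{5.2}$$

Integration by parts shows that the gradient of $\frac12|\mathcal R|^2$ at $\xi$ is

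$$\Big(g_a-p(a),\ \zeta^v-p,\ \big(-\textstyle\int_a^b\langle p,w_l\rangle\big)_l\Big).$$

Define

$$h:=\Big(p(a)-g_a,\ p-\zeta^v,\ \big((\textstyle\int_a^b\langle p,w_l\rangle)^+\big)_l\Big)\in Q.\tag{5.3}$$

The inner product of $h$ with the gradient equals $-|h|^2$. Choose an integer $i_*$, independent of $j$, so large that $s:=1/(\theta i_*)$ satisfies $s(L_1^2+L_2)\le1$. If $|\mathcal R(\xi)|\le1$, then

$$|\mathcal R(\xi+sh)|^2\le|\mathcal R(\xi)|^2-2s|h|^2+s^2(L_1^2+L_2)|h|^2\le|\mathcal R(\xi)|^2-s|h|^2.\tag{5.4}$$

*Step 3: descent for all parameters at once.* Let $j$ be so large that $r_j\le1$ and $i_*r_j\sqrt{b-a}\le\delta/2$. We construct families $(\xi_c^i,\pi_c^i)$, $i=0,\dots,i_*$, with

$$|z_c^i(t)-\pi_c^i(t)|\le\operatorname{dist}(z_c^i(t),S_j(t))+r_j\quad\text{a.e.}\tag{5.5}$$

Start from $\xi_c^0=0$ and $\pi_c^0=0$, so that $E_c^0\le\theta+L\delta\le3\theta/2$. Given the $i$th family, form $\mathcal R$ with $c,\gamma_c^i,\pi_c^i$, compute $h_c^i$ at $\xi_c^i$ by (5.3), and put $\xi_c^{i+1}:=\xi_c^i+sh_c^i$. This element of $Q$ is continuous in $c$. Lemma 3.1 with $\Lambda(c,t)=S_j(t)$ gives $\pi_c^{i+1}$, continuous into $L^1$ and satisfying (5.5).

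Since $\gamma_c^i\in C_j$ and $\pi_c^i(t)\in S_j(t)$, (5.4) and (5.5) yield

$$E_c^{i+1}\le\big((E_c^i)^2-s|h_c^i|^2\big)^{1/2}+r_j\sqrt{b-a}.\tag{5.6}$$

Inductively, $E_c^i\le2\theta\le1$, so (5.4) is applicable at every step.

The arcs (5.2) are therefore uniformly bounded. Since $0\in S_j(t)$, (5.5) gives $|z_c^i-\pi_c^i|\le|z_c^i|+1$ a.e. By (5.3), each step multiplies $1+\|z_c^i\|_\infty+|\alpha_c^i|$ by at most a constant independent of $j$ and $c$. Hence all iterates obey the bounds in Definition 3.2 with some $M$ *independent of $j$*. In particular, at each step the $L^1$-continuity of $\pi_c^i$ implies its $L^2$-continuity. So the iterates are $M$-families.

For large $j$, (5.1) gives $c$ with $E_c^{i_*}>\delta$. By (5.6), for this $c$ we have $E_c^i\ge\delta/2$ for all $i$. Squaring and summing (5.6), we get, for large $j$,

$$s\sum_{i<i_*}|h_c^i|^2\le4\theta^2.$$

Recall that $si_*=1/\theta$. So $|h_c^i|^2\le4\theta^3$ for some $i$, and the Cauchy–Schwarz inequality gives $|\xi_c^i|\le2\sqrt\theta$. Label the objects corresponding to these $c$ and $i$ by the level $j$. Then

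$$\delta/2\le E_j\le2\theta,\qquad|h_j|/E_j=O(\sqrt\theta),\qquad\|y_j\|_\infty+\|\pi_j\|_2+|\gamma_j|=O(\sqrt\theta),\tag{5.7}$$

with constants independent of $j$ and $\theta$.

*Step 4: passage to tangent objects.* Keep $\theta$ fixed. Along a subsequence,

$$\Psi_j\to G,\qquad C_j\to C',\qquad y_j^{ab}\to w,\qquad\gamma_j\to\gamma\in C',\qquad\eta_j\to\eta'.$$

From $\operatorname{dist}(\gamma_j+\eta_j,C_j)=|\eta_j|$ we obtain $\gamma\in\Pi(\gamma+\eta',C')$, and so $\eta'\in N(\gamma;C')$. The matrices $\nabla\tilde\Psi_j(y_j^{ab})$ converge to a weighted average $A$ of $\nabla G$ over $w+\delta B$. Thus $A\in\operatorname{co}\mathcal D(|w|+\delta)$.

Let $\mathcal K(t)$ be the set of cluster points of the bounded sequence $(z_j(t),\pi_j(t))$. It is nonempty and compact. It is measurable in $t$, because its distance from a fixed point is the lower limit of the distances from that point to $(z_j(t),\pi_j(t))$. If $(z,\pi)\in\mathcal K(t)$, refine the corresponding subsequence so that $S_j(t)$ converges to a set $T$. This set is $\rho$-tangent to $\operatorname{gph}F(\cdot,t)$, and (5.5) gives $\pi\in\Pi(z,T)$. Hence $z-\pi\in N(\pi;T)$.

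Choose measurable $(\hat z_j(t),\hat\pi_j(t))\in\mathcal K(t)$ nearest to $(z_j(t),\pi_j(t))$. The difference of these pairs tends to zero a.e. and is uniformly bounded, so it tends to zero in $L^2$. Put

$$p:=p_j/E_j,\qquad(u,\tilde p):=(\hat z_j-\hat\pi_j)/E_j,\qquad\pi:=\hat\pi_j,\qquad\eta:=\eta'/E_j.$$

The inclusions in (i) and (ii) hold. By (5.2), (5.3), and (5.7), the numbers $\|\pi\|_2$, $|\gamma|$, $|w|+\delta$, and those in (iii) are at most $O(\sqrt\theta)+o(1)$ as $j\to\infty$. The sum in (iv) tends to one. It remains to take first $\theta$ small and then $j$ large. $\square$

We now drop the normalization and pass to the limit.

**5.3. THEOREM.** *Let (H1) and (H2) hold, and let $\bar x$ be extremal for $(\Psi,C)$. Then there are a nonzero $\eta\in N_\rho(\Psi(\bar x^{ab});C)$ and an arc $p$ that satisfy (1.8) and (1.9) with $f=0$, the estimate $|\dot p|\le k|p|$ a.e., and*

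$$(p(a),-p(b))\in\operatorname{co}\partial_\rho\langle\eta,\Psi\rangle(\bar x^{ab}).\tag{5.8}$$

*Proof.* By Proposition 4.2(iii), the reduction to (3.1) replaces a normal $(u,p)$ by $(u/k(t),p)$. It also replaces $\dot p$ by $\dot p/k(t)$. So we may assume (3.1) and $\Psi(0)=0$.

Passing to a subsequence of $\rho$, we may suppose that $\omega_j\to0$ a.e. in (3.2) for every integer $M$. Then, for a.e. $t$, every set $T$ that is $\rho$-tangent to $\operatorname{gph}F(\cdot,t)$ has the following property: given $(y,v)\in T$ and $y'\in\mathbf R^n$, there is $(y',v')\in T$ with $|v'-v|\le|y'-y|$. Hence (4.5) holds for $T$ with $k=1$.

Take countably many measurable selections $v$ of $F(0,\cdot)$ whose values are dense in $F(0,t)$ a.e. Multiply each of them by the indicators of the sets $I\cap\{|v|\le M\}$, where $I$ is an interval with rational endpoints and $M$ is an integer. Since $0\in F(0,t)$, we obtain bounded selections $w_1,w_2,\dots$.

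Apply Theorem 5.2 with $\sigma=1/i$ and $w_1,\dots,w_i$, and label the result by $i$. By (iii) and (iv), $(p_i)$ is bounded in $W^{1,2}$. Along a subsequence, $\eta_i\to\eta$, $A_i\to A$, $p_i\to p$ uniformly, and $u_i\to\dot p$ weakly in $L^2$. Also $\tilde p_i\to p$ and $\pi_i\to0$, both in $L^2$ and a.e.

By Definition 4.1, $\eta\in N_\rho(0;C)$. For a.e. $t$ we have $|u_i(t)|\le|\tilde p_i(t)|$. Each cluster point $u$ of $(u_i(t))$ thus satisfies $|u|\le|p(t)|$ and $(u,p(t))\in N_\rho(0;\operatorname{gph}F(\cdot,t))$. Lemma 4.4 gives (1.9) and $|\dot p|\le|p|$. Further, $\int_a^b\langle p,w_l\rangle\le0$ for all $l$. By the choice of the $w_l$, this gives $\langle p(t),v\rangle\le0$ for all $v\in F(0,t)$ and a.e. $t$, which is (1.8).

Next, $(p(a),-p(b))=A^*\eta$. The sets $\mathcal D(\sigma)$ are compact and nested, so $A\in\operatorname{co}\bigcap_{\sigma>0}\mathcal D(\sigma)$. For each $A'$ in this intersection, $A'^*\eta$ is a limit of gradients of functions $\langle\eta,G\rangle$ at points tending to zero, with $G$ being $\rho$-tangent to $\Psi$. So $A'^*\eta\in\partial_\rho\langle\eta,\Psi\rangle(0)$, and (5.8) follows.

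Suppose that $\eta=0$. Then $p(b)=0$, and $p=0$ by Gronwall's inequality. Hence $\|u_i\|_2\le\|\tilde p_i\|_2\to0$, which contradicts (iv). $\square$

## 6. Necessary Conditions for the Bolza Problem

**6.1. THEOREM.** *Let $\bar x$ be an i.l.m. for (P), let (H1)–(H4) hold for a scale $\rho$, and let $\Omega$ be convex. Then there are numbers $\lambda_0,\dots,\lambda_m$ and an arc $p$, not all zero, satisfying (1.7)–(1.10).*

*Proof.* Add a scalar state $x^0$ and consider the inclusion with right side

$$F^+(x,x^0,t):=\{(v,\mu)\mid v\in F(x,t),\ \mu\ge f(x,v,t)\}.$$

Its reference trajectory is $(\bar x,\bar x^0)$, where $\bar x^0(t):=\int_a^tf(\bar x,\dot{\bar x},\cdot)$. Every nearby trajectory satisfies

$$\varphi_0(x^{ab})+x^0(b)-x^0(a)\ge J[x],\tag{6.1}$$

with equality for the reference one.

By (H3), $F^+$ is closed-valued and lower semicontinuous. Let $(v_i)$ be a pointwise dense sequence of jointly measurable selections of $F$. The functions $(v_i,f(x,v_i,t)+s)$, with rational $s\ge0$, form such a family for $F^+$. So $F^+$ satisfies (H1).

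If $(v,\mu)\in F^+(x,x^0,t)$ and $v'\in\Pi(v,F(x',t))$, then

$$(v',\ \mu+k(t)|x-x'|+l_f|v-v'|)\in F^+(x',x^0,t).$$

Hence $F^+$ satisfies (H2) with $(2+l_f)k$ and $(1+l_f)\omega_j$, where the $\omega_j$ correspond to $(2+l_f)M$.

Put

$$\Psi:=\big(\varphi_0(x^{ab})+x^0(b)-x^0(a),\ \varphi_1(x^{ab}),\dots,\varphi_m(x^{ab}),\ x^{ab}\big),$$

$$C:=(-\infty,J[\bar x]]\times(-\infty,0]^q\times\{0\}^{m-q}\times\Omega.$$

By (6.1) and local minimality, for small $\varepsilon_0$ the set $\mathcal A$ contains no point $(-s,0,\dots,0)$ with $s>0$. So case (a) of Definition 5.1 holds. Theorem 5.3 gives an arc $(p,p^0)$ and a nonzero normal $\eta=(\lambda_0,\dots,\lambda_m,\omega)$ to the convex set $C$. This yields (1.7) and $\omega\in N(\bar x^{ab};\Omega)$.

The function $\langle\eta,\Psi\rangle$ differs from $\sum\lambda_i\varphi_i$ by a linear function. Therefore (5.8) gives $p^0(b)=-\lambda_0$ and

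$$(p(a),-p(b))\in\operatorname{co}\partial_\rho\Big(\sum_{i=0}^m\lambda_i\varphi_i\Big)(\bar x^{ab})+\omega.$$

This proves (1.10). If all $\lambda_i$ vanish, then $(p(a),-p(b))=\omega\ne0$.

Since $F^+$ does not depend on $x^0$, the adjoint inclusion gives $\dot p^0=0$, so that $p^0\equiv-\lambda_0$. Apart from the free coordinate $x^0$, the graph of $F^+$ is $\mathcal E(\operatorname{gph}F(\cdot,t),f(\cdot,\cdot,t))$. Proposition 4.3(iv) turns the adjoint inclusion into (1.9). The Weierstrass condition for $F^+$, taken at $(v,f(\bar x(t),v,t))$, is (1.8). $\square$

**6.2. THEOREM.** *Let (P) be calm at a feasible trajectory $\bar x$, and let (H1)–(H4) hold for a scale $\rho$. Then there are numbers $\lambda_0=1,\lambda_1,\dots,\lambda_m$ and an arc $p$ satisfying (1.7)–(1.9) and (1.11).*

*Proof.* Use $F^+$ as above, and let $z\in\mathbf R^{2n+2}$ denote the endpoints of $(x,x^0)$. With $K$ from Definition 2.1 put

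$$g(z):=(\varphi_0+K\nu)(x^{ab})+x^0(b)-x^0(a).$$

After a modification away from the reference point $\bar z$, the function $g$ has a global Lipschitz constant $l_g$. By calmness and (6.1), $g(z)\ge J[\bar x]=g(\bar z)$ for all nearby trajectories.

Let $\Psi(z):=(z,J[\bar x])$ and $C:=\operatorname{epi}g$. An element of $\mathcal A$ has the form $(z-z',J[\bar x]-\mu)$ with $\mu\ge g(z')$, and

$$J[\bar x]-\mu\le g(z)-g(z')\le l_g|z-z'|.$$

So case (b) of Definition 5.1 holds with $\hat c=(0,1)$ and $\kappa=1/(1+l_g)$.

Theorem 5.3 gives an arc $(p,p^0)$ and a nonzero $\eta=(\zeta,-\lambda_0)$. By Proposition 4.3(iv), $\lambda_0\ge0$ and $\zeta\in\lambda_0\partial_\rho g(\bar z)$. Thus $\lambda_0>0$, and we normalize $\lambda_0=1$. Since $\Psi$ is affine, (5.8) gives $p^0(b)=-1$ and

$$(p(a),-p(b))\in\partial_\rho(\varphi_0+K\nu)(\bar x^{ab}).$$

Conditions (1.8) and (1.9) follow as in Theorem 6.1. Finally, apply Proposition 4.3(i)–(iii) with $\Phi=(\varphi_0,\dots,\varphi_m)$ and

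$$\vartheta(\mu)=\mu_0+K\sum_{i=1}^q\mu_i^++K\sum_{i=q+1}^m|\mu_i|.$$

This yields (1.7) and (1.11). $\square$

The next two examples show that (1.9) is strictly stronger than (1.5).

6.3. *Example.* Let $n=1$, $[a,b]=[0,1]$, $F\equiv[-1,1]$, $\varphi_0=0$, and $x(0)=x(1)=0$. Near $x=0$ let $f(x,v):=g(x)+h(x,v)$, where

$$g(x):=x\sin^2(\log\log(1/|x|)),\quad g(0):=0,\qquad h(x,v):=\max\{0,-x-|v|\}.$$

These functions are Lipschitzian. We test the arc $\bar x=0$. Since $f(0,v)=0$, condition (1.8) means that $p=0$, and so we may take $\lambda_0=1$.

The gradient of $f$ vanishes at the points $(x,0)$ with $x>0$ and $g(x)=0$. Hence $\bar x$ satisfies (1.5)–(1.8). Also $f(\cdot,0)\ge0$. So $\bar x$ satisfies the maximum principle with $v$ as the control, for any subdifferential in $x$ that obeys Fermat's rule.

The functions $\rho$-tangent to $f$ at the origin are $\sigma x+h(x,v)$, where $\sigma\in[0,1]$ is a cluster point of $\sin^2(\log\log(1/r_j))$. The set $\partial h(0,0)$ contains $(0,0)$ and $(-1,\pm1)$. Therefore $(0,0)\in\operatorname{co}\partial_\rho f(0,0)$ for every $\rho$. So the fully convexified version of (1.9) does not exclude $\bar x$ at any scale.

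Now take $r_j:=\exp(-\exp(\pi/2+\pi j))$, so that $\sigma=1$. By Proposition 4.2(ii) and (4.2),

$$\partial_\rho f(0,0)\subset\{(1-s,\pm s)\mid0\le s\le1\}.$$

Thus $(u,0)\in\partial_\rho f(0,0)$ forces $u=1$, and (1.9) fails. By Theorem 6.1, $\bar x$ is not an i.l.m.

6.4. *Example.* Enumerate the rationals as $x_1,x_2,\dots$ and put

$$\psi(x):=\min\{1,\inf_i2^i|x-x_i|\},\qquad g(x):=\int_0^x\psi.$$

By the Borel–Cantelli lemma, $g'=\psi>0$ a.e. On the other hand $g'(x_i)=0$ for all $i$, so $0\in\partial g(x)$ everywhere. Consider minimizing $\int_0^1g(x(t))\,dt$ subject to $\dot x\in\{1,2\}$ and $x(0)=0$. *Every* feasible arc satisfies (1.5)–(1.8) with $\lambda_0=1$ and $p=0$.

A feasible arc has a Lipschitzian inverse, so $g'(x(t))$ exists and is positive a.e. At any scale, (1.9) and (1.10) give $\dot p=\lambda_0g'(x(t))$ and $p(1)=0$. Nontriviality implies $\lambda_0>0$ and $p<0$ on $[0,1)$, and then (1.8) gives $\dot x=1$. The new conditions select exactly the minimizer.

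## 7. General Endpoint Sets and Boundary Trajectories

The proof of the next theorem uses Ekeland's principle in a familiar way; compare the optimality alternative in [11].

**7.1. THEOREM.** *Let $\bar x$ be an i.l.m. for (P) under (H1), (H3), (H4), and (2.1). Then at least one of the following holds:*

(i) *for every scale there are multipliers with $\lambda_0=1$ satisfying (1.7)–(1.9) and (1.11);*

(ii) *there are multipliers, not all zero, with $\lambda_0=0$ satisfying (1.5)–(1.8).*

*Proof.* If (P) is calm at $\bar x$, then (i) holds by Theorem 6.2. Otherwise, for each integer $K\ge1$ there is a trajectory $y_K$ with $\|y_K-\bar x\|<1/K$ and $J_K[y_K]<J[\bar x]$, where $J_K[x]:=J[x]+K\nu(x^{ab})$.

Let $X$ be the set of trajectories in a small closed ball about $\bar x$. It is complete by (2.1), and $J$ has a Lipschitz constant $l_J>0$ on it. For large $K$, Ekeland's principle [6] gives $x_K\in X$ that minimizes $J_K+2l_J\|\cdot-x_K\|$ over $X$ and satisfies

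$$J_K[x_K]+2l_J\|x_K-y_K\|\le J_K[y_K]<J[\bar x].$$

Since $J_K[x_K]\ge J[\bar x]-l_J\|x_K-\bar x\|$, we get $2\|x_K-y_K\|<\|x_K-\bar x\|$, and hence $\|x_K-\bar x\|<2/K$. Moreover $\nu(x_K^{ab})>0$, because $\bar x$ is an i.l.m.

Thus $x_K$ is an i.l.m. for the functional

$$\nu(x^{ab})+K^{-1}\big(J[x]+2l_J\|x-x_K\|\big)$$

over trajectories without endpoint constraints. That problem is trivially calm. Put $l:=l_f+2l_J$. By Theorem 6.2, Proposition 4.2(i), and (4.1), there is an arc $p_K$ with $\dot p_K(t)\in\operatorname{co}V_K(t)$ a.e., where

$$V_K(t):=\{u\mid(u,p_K(t))\in K^{-1}(k(t)B\times lB)+N((x_K(t),\dot x_K(t));\operatorname{gph}F(\cdot,t))\},$$

and with

$$\langle p_K(t),v-\dot x_K(t)\rangle\le lK^{-1}|v-\dot x_K(t)|\quad\forall v\in F(x_K(t),t)\quad\text{a.e.},\tag{7.1}$$

$$(p_K(a),-p_K(b))\in\partial\nu(x_K^{ab})+O(1/K)B.\tag{7.2}$$

By (4.5), $|u|\le k(t)(|p_K(t)|+(l+1)/K)$ on $V_K(t)$. The endpoints of $p_K$ are bounded. By Gronwall's inequality and the Dunford–Pettis theorem, along a subsequence $p_K\to p$ uniformly, $\dot p_K\to\dot p$ weakly in $L^1$, and $\dot x_K\to\dot{\bar x}$ a.e. Lemma 4.4 gives (1.5) with $\lambda_0=0$. Relations (7.1) and (2.1) give (1.8).

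By (4.1) and (4.2), the element of $\partial\nu(x_K^{ab})$ in (7.2) belongs to

$$\partial\Big(\sum_{i=1}^m\lambda_i^K\varphi_i\Big)(x_K^{ab})+\omega_K,\qquad\omega_K\in\partial\operatorname{dist}(\cdot,\Omega)(x_K^{ab}).$$

Here $\lambda_i^K$ is a subgradient at $\varphi_i(x_K^{ab})$ of $s\mapsto s^+$ if $i\le q$, and of $s\mapsto|s|$ if $i>q$. Some constraint is violated at $x_K$. By (4.3), the largest of the numbers $|\lambda_i^K|$ and $|\omega_K|$ therefore equals one. Passing to limits $\lambda_i$ and $\omega$, we obtain (1.6) and (1.7). If all $\lambda_i$ vanish, then $(p(a),-p(b))=\omega\ne0$. So (ii) holds. $\square$

By Proposition 4.2(i), either case yields (1.5)–(1.8). Theorem 7.1 thus contains [14, Theorem 6.1], and it replaces (1.5) by (1.9) whenever the abnormal case (ii) is absent.

One may ask whether (1.9) holds for every closed $\Omega$ if one is content with the weaker transversality inclusion (1.6). The answer is negative. We use the classical device of a circle with a moving gap; Bressan [2] found a related obstruction to the separation of tangent cones.

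7.2. *Example.* For $\tau>0$ and $z\in\mathbf R^2$, let $G(\tau,z)$ be the circle $\{|y|=\tau\}$ with the open arc centered in the direction of $z$, of angular half-width $\min\{(|z|/\tau-\frac12)^+,1\}$, removed. Put $G(0,z):=\{0\}$.

The gap is present only for $|z|>\tau/2$, and its width varies only for $|z|\le3\tau/2$. Its angular center and half-width therefore change at a rate $O(1/\tau)$ with $(\tau,z)$. Since the radius is $\tau$, the multifunction $G$ is Lipschitzian. Clearly $z\notin G(\tau,z)$ for $\tau>0$.

With the state $(s,y,z)\in\mathbf R\times\mathbf R^2\times\mathbf R^2$, minimize $s(1)$ subject to

$$\dot s=0,\quad\dot y=0,\quad\dot z=\Pi(y,s^2B),\qquad z(0)=0,\quad y(1)\in G(s(1)^2,z(1)).$$

The two endpoint conditions define $\Omega$. For a feasible arc we have $|y|=s^2$, so $z(1)=y$, and hence $s=0$. Thus the zero arc is the only feasible one, and it is optimal. The hypotheses of Theorem 7.1 and of [14, Theorem 6.1] hold.

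The right side of the system is $O(s^2)$, so it has zero derivative at the origin. At any scale, (1.9) then says that $p$ is constant. By (1.6) at $t=0$, its $s$- and $y$-components vanish. By (1.6) at $t=1$, the vector $-p-\lambda_0(1,0,0)$ is normal to the graph of the locally Lipschitzian multifunction $(s,z)\mapsto G(s^2,z)$. Its $y$-component is zero, so the whole vector vanishes by (4.5). Hence $\lambda_0=0$ and $p=0$. No nontrivial multipliers satisfy (1.6) and (1.9).

We conclude with a counterpart of [14, Theorem 7.3] for convex initial sets.

**7.3. COROLLARY.** *Let $\bar x$ be a trajectory starting in a closed convex set $\Omega_0$, and let (H1) and (H2) hold. Let $g:\mathbf R^n\to\mathbf R^d$ be Lipschitzian near $\bar x(b)$. Suppose that $g(\bar x(b))$ is a boundary point of the set of values $g(x(b))$ over all trajectories starting in $\Omega_0$. Then there are a unit vector $\psi$ and an arc $p$ that satisfy (1.8) and (1.9) with $f=0$, together with*

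$$p(a)\in N(\bar x(a);\Omega_0),\qquad-p(b)\in\operatorname{co}\partial_\rho\langle\psi,g\rangle(\bar x(b)).$$

*Proof.* Case (a) of Definition 5.1 holds for $\Psi(x_0,x_1):=(x_0,g(x_1))$ and $C:=\Omega_0\times\{g(\bar x(b))\}$. Theorem 5.3 gives the stated relations with $\eta=(p(a),\psi)\ne0$. If $\psi=0$, then $p(b)=0$, and the estimate $|\dot p|\le k|p|$ gives $p(a)=0$, a contradiction. So $\psi$ can be normalized. $\square$
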